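\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\allowdisplaybreaks

\def\bE{\mathbf E}
\def\RR{\mathbb R}
\def\cX{\mathcal X}
\def\cN{\mathcal N}
\def\cS{\mathcal S}
\def\HK{\mathcal H_K}
\def\KL{\mathrm{KL}}
\def\Var{\mathrm{Var}}
\def\Tr{\mathrm{Tr}}
\def\lmin{\lambda_{\min}}

\begin{document}

\title{\bf Learning Theory of Parameter Selection in Distributed Regression: Sharp Limits on Machines and Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In divide-and-conquer regression, each machine fits its own block of data and the fitted functions are averaged. The average is minimax optimal if the regularization parameter suits the whole sample, but the right value depends on the unknown regularity and capacity. We determine how many machines can be used when this value has to be learned. Suppose that $m$ machines may exchange $B$ bits in total before averaging, and let $d_*$ be the optimal effective dimension for the easiest model under consideration. Throughout the usual range of $m$, the minimax rates can be attained adaptively if and only if
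\[
m\log(1+m/d_*)=O(B+1).
\]
In particular, purely local tuning supports order $\sqrt{d_*}$ machines and no more, while $O(\log N)$ bits per machine always suffice for a sample of size $N$. The lower bound covers all base algorithms, all bias corrections and all interactive tuning protocols, for every kernel with polynomial spectral decay. The matching algorithm needs no unlabeled data and no assumption on eigenfunctions, and it does not saturate.
\end{abstract}

\section{Introduction}

A large regression problem can be handled by splitting a sample of size $N$ among $m$ machines, fitting a function on each, and averaging the predictions. The machines do not talk to one another during training, which makes the method attractive when data are too large to move or may not be shared. For kernel methods it attains the minimax learning rate even when $m$ grows polynomially with $N$ \cite{ZDW,LGZ,LC,LWZ}.

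These guarantees require a particular choice of the regularization parameter. Averaging divides the variance by $m$ and leaves the bias as it is. Each machine must therefore retain components of the target that are visible in $N$ observations but not in its own $N/m$. It must also discard the components that are invisible even in $N$ observations. The boundary between the two depends on the regularity of the target and on the effective dimension, and neither is known.

Guo, Shi and Wu \cite{GSW} drew attention to this difficulty in their study of bias corrected regularization kernel networks. They tuned the parameter on each block, extrapolated it to the full sample size, and observed that fewer machines could then be used. They left open how the parameter selection strategy affects the admissible number of machines. Later work has obtained data-driven choices by exchanging fitted functions or their coefficients during training \cite{XSC,WLLZ,Lin}, which gives up much of the independence that motivated the method.

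This paper answers the question up to constant factors. We classify selection strategies by the total number $B$ of bits they exchange, so that local tuning is the case $B=0$. For every $B$ we find the largest order of $m$, within the range covered by the theory for known parameters, at which the optimal rates can still be attained. Beyond this limit no base algorithm or bias correction succeeds. Up to the limit an explicit algorithm does.

Section \ref{sec:results} describes the algorithm and states the results, and Section \ref{sec:discuss} compares them with the literature. The proofs occupy Sections \ref{sec:pre}--\ref{sec:lower}.

\section{Main results}\label{sec:results}

Let $K$ be a Mercer kernel on a compact metric space $\cX$ with $K(x,x)\le1$. Let $\HK$ be its reproducing kernel Hilbert space and $K_x=K(x,\cdot)$. Machine $j\in\{1,\dots,m\}$ holds a block $D_j$ of $n$ observations, and all $N=mn$ observations are drawn independently from a distribution $\rho$ on $\cX\times\RR$. We write $f^*(x)=\bE[y\mid x]$, $\rho_\cX$ for the marginal, and $\|\cdot\|_\rho$ for the norm of $L^2_{\rho_\cX}$. The integral operator $f\mapsto\int f(x)K_x\,d\rho_\cX$ is denoted by $L$ on $L^2_{\rho_\cX}$ and by $L_K$ on $\HK$, so that $\|f\|_\rho=\|L_K^{1/2}f\|_K$ on $\HK$. The effective dimension is $\cN(\lambda)=\Tr((L_K+\lambda I)^{-1}L_K)\le1/\lambda$.

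For $r\ge\frac12$ and $0<\beta\le1$, let $\mathcal P(r,\beta)$ consist of the distributions satisfying
\begin{equation}\label{eq:class}
f^*=L^ru^*\text{ with }\|u^*\|_\rho\le1,\qquad \cN(\lambda)\le C_0\lambda^{-\beta}\ \ (\lambda>0),\qquad \bE[(y-f^*(x))^4\mid x]\le3 .
\end{equation}
The numerical bounds are a normalization, chosen to admit standard Gaussian noise. We identify $f^*$ with its version $L_K^{r-1/2}v$, where $\|v\|_K\le1$. The minimax rate for the squared error over this class is $N^{-2r/(2r+\beta)}$ \cite{CD,BM}.

A \emph{$B$-bit scheme} works as follows. All machines know a random seed $U$ that is independent of the data. They write at most $B$ bits in total on a common board. The seed and the bits already written determine who writes next, or that the exchange is over. Each bit may depend in addition on the writer's block. With $W$ the final content of the board, the estimator is
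\begin{equation}\label{eq:scheme}
\bar f=\frac1m\sum_{j=1}^mF_j(D_j,U,W),
\end{equation}
where the $F_j$ are arbitrary measurable maps whose values are square integrable functions. Thus each machine may use any algorithm, bias correction, weight and parameter that it can compute from its block and the board.

Fix $\frac12\le r_1<r_2<\infty$ and $0<\beta_0<1$. We measure adaptation by
\[
\Lambda(\bar f)=\sup_{r\in[r_1,r_2]}\ \sup_{\beta\in[\beta_0,1]}\ \sup_{\rho\in\mathcal P(r,\beta)}N^{\frac{2r}{2r+\beta}}\,\bE\|\bar f-f^*\|_\rho^2 ,
\]
and call a sequence of schemes \emph{adaptive} if $\Lambda(\bar f)=O(1)$ as $N\to\infty$. The optimal effective dimension $N^{\beta/(2r+\beta)}$ is smallest at $(r_2,\beta_0)$, where it equals
\[
d_*=N^{\frac{\beta_0}{2r_2+\beta_0}} .
\]
For lower bounds the capacity condition must not be vacuous. We assume that some marginal $\rho_0$ satisfies it with $\beta=\beta_0$, and that the eigenvalues of $L$ under $\rho_0$ obey
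\begin{equation}\label{eq:eig}
\tau_i\ge c_0\,i^{-1/\beta_0}\quad(i\ge1)\qquad\text{for some }0<c_0\le1 .
\end{equation}
We work in the range
\begin{equation}\label{eq:range}
m\le N^{\frac{2r_1+\beta_0-1}{2r_1+\beta_0}},\qquad\text{that is,}\qquad n\ge N^{\frac1{2r_1+\beta_0}} .
\end{equation}
This is the restriction of \cite{LC,LWZ} for known exponents $(r_1,\beta_0)$, with the endpoint included.

Throughout, $A$ denotes absolute constants and $C$ denotes constants depending only on $r_1,r_2,\beta_0,C_0,c_0$. Both may change from line to line.

\subsection{The admissible number of machines}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:eig}, and let $m$ and $B$ depend on $N$ with $m$ satisfying \eqref{eq:range}. An adaptive sequence of $B$-bit schemes exists if and only if
\[
m\log\Big(1+\frac m{d_*}\Big)=O(B+1).
\]
\end{theorem}

\begin{corollary}\label{cor:main}
Under the same assumptions, adaptation is possible
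\begin{enumerate}
\item[(i)] with local tuning ($B=0$) if and only if $m=O(\sqrt{d_*})=O\big(N^{\frac{\beta_0}{4r_2+2\beta_0}}\big)$;
\item[(ii)] with $1\le B\le d_*$ bits if and only if $m=O(\sqrt{Bd_*})$;
\item[(iii)] with $B\ge d_*$ bits if and only if $m=O\big(B/\log(2B/d_*)\big)$.
\end{enumerate}
\end{corollary}

So $O(1)$ bits per machine suffice exactly when $m=O(d_*)$. Order $\log N$ bits per machine always suffice, and they are necessary once $m/d_*$ is a positive power of $N$. Theorem \ref{thm:main} follows from the two finite sample results below.

\subsection{Error bound of a data-driven scheme}\label{sec:scheme}

The scheme has two inputs: the number $p\le m$ of machines allowed to write, and a base dimension $d_0\ge d_*$. The reader may keep $p=m$ and $d_0=d_*$ in mind. If $n<40$ or $d_0<3$ the scheme outputs zero. Otherwise each machine takes from its block $20$ disjoint portions of size $2\nu$, where $\nu=\lfloor n/40\rfloor$. The absolute constants $\eta_0,\gamma_0\in(0,1]$ below are fixed in the proofs.

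\medskip\noindent{\bf The base algorithm.} For $\lambda\ge\lmin:=1/(\eta_0\nu)$, the bias is corrected one observation at a time along a portion:
\begin{equation}\label{eq:base}
f_0=0,\qquad f_t=f_{t-1}+\frac{y_t-f_{t-1}(x_t)}{\nu\lambda}K_{x_t},\qquad \hat f_\lambda=\frac1\nu\sum_{t=\nu+1}^{2\nu}f_t .
\end{equation}
If $d_0\ge1/\lmin$, each machine simply outputs $\hat f_{\lmin}$. Assume from now on that $d_0<1/\lmin$.

\medskip\noindent{\bf Votes.} Suppose $q$ machines hold real numbers $v_1,\dots,v_q$. Each rounds its number, independently and without bias, to an adjacent integer $z_j$. In turn they write $|z_j|$ ones, a zero and a sign bit. The process is cut off if it is incomplete after $3q$ bits. The outcome is \emph{yes} if it was cut off or if $|\sum_jz_j|>\sqrt q$, and \emph{no} otherwise.

\medskip\noindent{\bf Step 1: candidate parameters.} Machine $j$ forms the kernel matrix $\mathbf K$ of $\nu$ inputs from its first portion and sets $\hat\cN_j(\lambda)=\Tr((\mathbf K+\nu\lambda I)^{-1}\mathbf K)$. With $\mathcal G=\{2^l\lmin:l\ge0\}\cap(0,1/d_0]$, it computes
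\[
\hat\beta_j=\max_{\lambda\in\mathcal G}\frac{\log(\hat\cN_j(\lambda)+\lambda^{-\beta_0})}{\log(1/\lambda)},\qquad i_j=\lceil\hat\beta_j\log d_0\rceil+2 .
\]
If $p^2>d_0$, machine $1$ writes $i_1$ modulo $16$, and every machine replaces $i_j$ by a nearest integer in that residue class. Let $\tilde\beta_j$ be the point of $[\beta_0,1]$ nearest to $i_j/\log d_0$. The candidates of machine $j$ are
\[
\lambda_k=\max\{d_k^{-1/\tilde\beta_j},\lmin\},\qquad d_k=4^kd_0,\qquad 0\le k\le\bar k,
\]
where $\bar k$ is the first level with $d_{\bar k}\ge n$. Note that $\lambda_{\bar k}=\lmin$.

\medskip\noindent{\bf Step 2: selection.} For $1\le k\le\bar k$, let $\Delta_{k,j}$ and $\Delta'_{k,j}$ be the function $\sqrt{\lambda_k}(\hat f_{\lambda_k}-\hat f_{\lambda_{k-1}})$ computed from two new portions of $D_j$. The same two portions serve all levels. Put
\[
t_k=\frac{d_k}{pn},\qquad q_k=\Big\lceil\frac{p^2}{2^kd_0}\Big\rceil ,
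\]
and let $1,\dots,k_0$ be the levels at which $q_k>p$, with $k_0=0$ if there are none.
\begin{enumerate}
\item[(a)] At each level $k>k_0$, the first $q_k$ machines vote with $v_j=\langle\Delta_{k,j},\Delta'_{k,j}\rangle_K/(t_k\sqrt{q_k})$. If $q_k=1$, each machine instead holds this vote by itself and writes nothing.
\item[(b)] A search starts at level $k_0$. At its current level $k$, the first $p$ machines vote repeatedly with $v_j=\gamma_0\sqrt{n/d_k}\;g(\Delta_{k,j})$. Here $g$ is an isonormal Gaussian process on $\HK$, drawn afresh from the seed for each vote. The search moves down one level as soon as the no outcomes at the current level outnumber the yes outcomes. It ends after $3k_0$ votes, or on reaching level $0$.
\end{enumerate}
Concretely, $g(\sum_ic_iK_{x_i})=\sum_ic_iG(x_i)$ for a centered Gaussian process $G$ with covariance $K$. Machine $j$ records the largest among the final level of the search and the levels at which it saw a yes in (a).

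\medskip\noindent{\bf Step 3: output.} Step 2 is run nine times, with new portions and new randomness. Machine $j$ takes the median $\hat k_j$ of its nine records and outputs $\hat f_{\lambda_{\hat k_j}}$ computed from its last portion.

\begin{theorem}\label{thm:upper}
Let $1\le p\le m$ and $d_0\ge d_*$. The scheme writes at most $Ap\log(1+p/d_0)$ bits, and none if $p^2\le d_0$. For all $\frac12\le r\le r_2$, $\beta_0\le\beta\le1$ and $\rho\in\mathcal P(r,\beta)$,
\[
\bE\|\bar f-f^*\|_\rho^2\le C\Big((pn)^{-\frac{2r}{2r+\beta}}+n^{-2r}+\frac{d_0}{pn}\Big).
\]
\end{theorem}

This theorem uses neither \eqref{eq:eig} nor \eqref{eq:range}.

\subsection{Lower bound for arbitrary schemes}

\begin{theorem}\label{thm:lower}
Assume \eqref{eq:eig} and \eqref{eq:range}. There are $\gamma$ and $N_0$, depending only on $r_1,r_2,\beta_0,c_0$, such that for $N\ge N_0$ every $B$-bit scheme satisfies
\[
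m\log\Big(1+\frac m{d_*}\Big)\le C(B+1)\max\{1,\Lambda(\bar f)\}^{\gamma}.
\]
This remains true if the supremum defining $\Lambda$ is restricted to $\beta=\beta_0$, $\rho_\cX=\rho_0$ and standard Gaussian noise.
\end{theorem}

Exceeding the limit by a power of $N$ therefore costs a power of $N$ in the learning rate. Since the marginal may be known, unlabeled data cannot prevent the loss.

\section{Relations to existing work and discussions}\label{sec:discuss}

With known exponents, optimal rates were established in \cite{ZDW,LGZ} for kernel ridge regression, and in \cite{GSW} for its bias corrected version up to $r=2$. For $r\le1$ the range of $m$ was enlarged in \cite{LC,LWZ} to nearly $N^{(2r+\beta-1)/(2r+\beta)}$. This bound grows with the regularity, whereas the limit for local tuning in Corollary \ref{cor:main} shrinks with it. Take the kernel $1+\min\{x,t\}$ used in the experiment of \cite{GSW}, suitably normalized, with $\beta_0=\frac12$ and $r\in[\frac12,2]$. Then \eqref{eq:range} permits $N^{1/3}$ machines, but local tuning permits only $N^{1/18}$. The extrapolation rule of \cite{GSW} is a $0$-bit scheme, so neither it nor any local refinement of it can pass this limit.

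Among data-driven methods, the generalized cross-validation of \cite{XSC} evaluates the averaged estimator across blocks, and the methods of \cite{WLLZ,Lin} exchange coefficient vectors of local estimators. The closest result to Theorem \ref{thm:upper} is due to Lin \cite{Lin}. It gives optimal rates for $\frac12\le r\le1$ when $m\lesssim N^{(2r+\beta-1)/(2r+\beta)}/\log^3N$, with each machine sending at least $n$ real numbers per candidate parameter. Theorem \ref{thm:upper} needs $O(\log N)$ bits per machine altogether, covers any bounded range of $r\ge\frac12$, and removes the logarithm from the restriction. The result in \cite{Lin} also treats the $\HK$ norm, which we do not. We know of no earlier lower bound on the communication needed to tune these methods.

In the Gaussian white noise model, Szab\'o and van Zanten \cite{SZ19} showed that a natural likelihood based tuning rule can fail. In \cite{SZ} they asked when machines can adapt while transmitting their estimates with the minimal number of bits. They found the threshold $m\approx N^{1/(4s+2)}$ for smoothness $s$. This is the exponent of Corollary \ref{cor:main}(i), and the insight that it arises from the testing rate of a single machine is theirs. Cai and Wei \cite{CW} quantified the extra bits needed in that model, and Kal et al.\ \cite{Kal} studied two rounds. There the bits carry the estimator, the center may process them arbitrarily, and the obstruction is the length of the messages. Here the local functions enter \eqref{eq:scheme} exactly and at no cost. The obstruction is that they are averaged, so a different lower bound is required.

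Several of our tools have antecedents.
\begin{itemize}
\item The base algorithm is tail-averaged stochastic gradient descent \cite{DB,Jain}, and comparing successive estimators is Lepskii's principle \cite{Lep}.
\item Testing with a shared random projection appears in \cite{ACT,SVZ}, and transmitting residues appears in \cite{CW}. The search in Step 2(b) is modelled on the noisy search of \cite{Feige}.
\item Lemma \ref{lem:info} is a many-party analogue of an inequality in \cite{HLPS}. Its reduction to one coordinate and its bound on the information about one sign follow ideas in \cite{BGMNW}.
\item The use of the variance at zero to constrain the bias elsewhere goes back to \cite{BL}; see also \cite{DSH}.
\end{itemize}

The results concern $r\ge\frac12$, blocks of equal size, and known bounds on the noise and on $\|u^*\|_\rho$. The shared seed is not charged to $B$; our scheme needs it only when $p>2d_0$. The lower bound does not apply to a center that collects the local functions and processes them nonlinearly. No attempt was made to optimize the constants.

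\section{Preliminary lemmas}\label{sec:pre}

\begin{lemma}\label{lem:base}
There is an absolute constant $\eta_0$ such that the following holds under \eqref{eq:class} for all $\lambda\ge\lmin$. We have $\bE\hat f_\lambda=f^*-\phi_\lambda(L_K)f^*$, where $0\le\phi_\lambda(\tau)\le e^{-\tau/\lambda}$ on $[0,1]$. Moreover, $\zeta_\lambda=(L_K+\lambda I)^{1/2}(\hat f_\lambda-\bE\hat f_\lambda)$ satisfies
\[
\big(\bE\|\zeta_\lambda\|_K^4\big)^{1/2}\le A\,\frac{\cN(\lambda)+1}n,\qquad \bE\langle\zeta_\lambda,h\rangle_K^2\le\frac An\|h\|_K^2\quad(h\in\HK).
\]
\end{lemma}

\begin{proof}
Put $\eta=1/(\nu\lambda)\le\eta_0$. The functions $\xi_t=(y_t-f_{t-1}(x_t))K_{x_t}-L_K(f^*-f_{t-1})$ are martingale differences, and
\begin{equation}\label{eq:rec}
f_t-f^*=-(I-\eta L_K)^tf^*+\eta\sum_{s\le t}(I-\eta L_K)^{t-s}\xi_s .
\end{equation}
This gives the mean, with $\phi_\lambda(\tau)=\nu^{-1}\sum_{t=\nu+1}^{2\nu}(1-\eta\tau)^t$.

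Let $H=3^{1/4}+\sup_{t\le2\nu,\,x}(\bE|f_t(x)-f^*(x)|^4)^{1/4}$. It is finite because $\|f_t\|_K\le\|f_{t-1}\|_K+\eta|y_t|$. For deterministic bounded operators $G_s$ from $\HK$ to a Hilbert space, write
\[
V=\sum_s\int\|G_sK_x\|^2d\rho_\cX,\qquad M=\sup_{s,x}\|G_sK_x\| .
\]
The conditional second moment of $G_s\xi_s$ is at most $\int(\sqrt3+|f_{s-1}(x)-f^*(x)|^2)\|G_sK_x\|^2d\rho_\cX$. By Minkowski's inequality, the sum of these conditional moments has $L^2$ norm at most $H^2V$. Also $\sum_s\bE\|G_s\xi_s\|^4\le16H^4M^2V$. The Rosenthal--Burkholder inequality for Hilbert space martingales \cite[Theorem 4.1]{Pin} bounds the fourth moment by a constant times the square of the first quantity plus the second. Hence
\begin{equation}\label{eq:ros}
\bE\Big\|\sum_sG_s\xi_s\Big\|^4\le AH^4V(V+M^2),\qquad \bE\Big\|\sum_sG_s\xi_s\Big\|^2\le H^2V .
\end{equation}
First take $G_s=\eta\langle K_{x'},(I-\eta L_K)^{t-s}\,\cdot\,\rangle_K$. Then $M\le\eta$, and $V\le\eta$ since $\eta\tau\sum_{l\ge0}(1-\eta\tau)^{2l}\le1$. By \eqref{eq:rec}, $H\le3^{1/4}+1+A\sqrt{\eta_0}H$. So $H\le5$ if $\eta_0$ is small enough.

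Next, $\hat f_\lambda-\bE\hat f_\lambda=\sum_{s\le2\nu}\varphi_s(L_K)\xi_s$ with
\[
0\le\varphi_s(\tau)\le\min\Big\{\eta,\frac1{\nu\tau}\Big\}\le\frac2{\nu(\tau+\lambda)} .
\]
For $G_s=(L_K+\lambda I)^{1/2}\varphi_s(L_K)$ we get $V\le8\cN(\lambda)/\nu$ and $M^2\le4/(\nu^2\lambda)\le4/\nu$. For its composition with $\langle h,\cdot\rangle_K$ we get $V\le8\|h\|_K^2/\nu$. Both claims now follow from \eqref{eq:ros}.
\end{proof}

\begin{lemma}\label{lem:dim}
Let $\lambda\ge1/\nu$ and $s>0$. With probability at least $1-2e^{-s/10}$, the ratio $(\hat\cN_j(\lambda)+s)/(\cN(\lambda)+s)$ lies in $[\frac14,\frac32]$.
\end{lemma}

\begin{proof}
Let $G=\sum_{i\le\nu}K_{x_i}\otimes K_{x_i}$, so that $Z:=\hat\cN_j(\lambda)=\Tr(G(G+\nu\lambda I)^{-1})$. Let $G_i$ and $Z_i$ be the same quantities with $x_i$ omitted, and put $w_i=\langle K_{x_i},(G_i+\nu\lambda I)^{-1}K_{x_i}\rangle_K\le1$. The Sherman--Morrison formula gives
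\[
Z=\sum_i\frac{w_i}{1+w_i},\qquad 0\le Z-Z_i=\frac{\nu\lambda\|(G_i+\nu\lambda I)^{-1}K_{x_i}\|_K^2}{1+w_i}\le\frac{w_i}{1+w_i}.
\]
Operator convexity of the inverse gives $\bE Z\le\cN(\lambda)$ and $\bE w_i\ge\cN(\lambda)/\nu$. The latter implies $\bE Z\ge\cN(\lambda)/2$. The display also shows that $Z$ is self-bounding, so $\Pr(|Z-\bE Z|\ge t)\le2\exp(-t^2/(2\bE Z+2t/3))$ by \cite[Theorem 6.12]{BLM}. Take $t=(\bE Z+s)/2$.
\end{proof}

\begin{lemma}\label{lem:vote}
For a vote on fixed numbers $v_1,\dots,v_q$, put $S=q^{-1/2}\sum_jv_j$. Then
\[
\Pr(\text{yes})\le S^2+\frac2q\sum_j|v_j|,\qquad \Pr(\text{no})\le\frac4{S^2}.
\]
If the $v_j$ are random and $S\sim N(0,\sigma^2)$, then $\Pr(\text{no})\le4/\sigma$.
\end{lemma}

\begin{proof}
The vote is cut off exactly when $\sum_j|z_j|>q$. We have $\bE|z_j|=|v_j|$ and $\Var\,z_j\le\min\{|v_j|,\frac14\}$. Markov's inequality for $\sum_j|z_j|$ and $(\sum_jz_j)^2$ gives the first bound. The second is trivial if $|S|<2$. If $|S|\ge2$, a no requires $|\sum_j(z_j-v_j)|\ge\sqrt q|S|/2$, and Chebyshev's inequality applies. The last bound follows from $\int_\RR\min\{1,4/s^2\}\,ds=8$ and the bound $1/(\sqrt{2\pi}\sigma)$ on the normal density.
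\end{proof}

\section{Error analysis of the data-driven scheme}\label{sec:upper}

Fix $\rho\in\mathcal P(r,\beta)$, and assume $n\ge40$ and $3\le d_0<1/\lmin$. We first check the candidates.

\begin{proposition}\label{prop:grid}
There is an event $\Omega$, determined by the first portions, with $\Pr(\Omega^c)\le C/N$, on which the candidates of every machine satisfy
\begin{equation}\label{eq:grid}
\cN(\lambda_k)\le2d_k,\qquad 1\le\frac{\lambda_{k-1}}{\lambda_k}\le4^{1/\beta_0},\qquad \lambda_k\le Cd_k^{-1/\beta}\ \text{ unless }\lambda_k=\lmin .
\end{equation}
If $p^2>d_0$, all machines have the same candidates on $\Omega$.
\end{proposition}

\begin{proof}
Define $\beta^*$ like $\hat\beta_j$, with $\cN$ in place of $\hat\cN_j$. Then $\beta_0\le\beta^*\le\beta+\log(C_0+1)/\log d_0$. Let $\Omega$ be the event that Lemma \ref{lem:dim} holds with $s=\lambda^{-\beta_0}\ge d_*^{\beta_0}$ for all $j$ and all $\lambda\in\mathcal G$. Since $d_*$ is a power of $N$, a union bound gives $\Pr(\Omega^c)\le C/N$.

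On $\Omega$ we have $|\hat\beta_j-\beta^*|\log d_0\le\log4$, so $0\le i_j-\beta^*\log d_0\le5$. If the residue of $i_1$ is written, every machine therefore recovers $i_1$. In either case
\[
\min\{\beta^*,1\}\le\tilde\beta_j\le\beta+C/\log d_0 .
\]
The left inequality gives $\cN(\lambda)\le\lambda^{-\tilde\beta_j}$ on $\mathcal G$, and hence $\cN(\lambda)\le2\lambda^{-\tilde\beta_j}$ on $[\lmin,1/d_0]$. This proves the first bound in \eqref{eq:grid}. The second holds because $\tilde\beta_j\ge\beta_0$. The third follows from the right inequality and $\log d_k\le\log(4N)\le C\log d_0$.
\end{proof}

In the next two propositions we condition on first portions lying in $\Omega$, and we fix a machine. Put
\[
\bar d=d_0+(pn)^{\frac\beta{2r+\beta}},\qquad h_k=(\phi_{\lambda_{k-1}}-\phi_{\lambda_k})(L_K)f^*,\qquad u_k=\frac{\lambda_k\|h_k\|_K^2}{t_k}.
\]
Then $\bE\Delta_{k,j}=\sqrt{\lambda_k}h_k$, and $u_k$ is the signal to noise ratio at level $k$ for a sample of size $pn$. Since $|\phi_{\lambda_{k-1}}-\phi_{\lambda_k}|(\tau)\le e^{-\tau/\lambda_{k-1}}$, we have $\lambda_k\|h_k\|_K^2\le C\lambda_{k-1}^{2r}$. Also $h_k=0$ if $\lambda_{k-1}=\lmin$. By \eqref{eq:grid} and $pn\le\bar d^{\,1+2r/\beta}$,
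\begin{equation}\label{eq:uk}
u_k\le Cpn\,d_k^{-1-2r/\beta}\le C\bar d/d_k\qquad\text{whenever }d_k\ge\bar d .
\end{equation}
Let $e_{k,j}=\Delta_{k,j}-\bE\Delta_{k,j}$ have covariance operator $\Sigma_k$. The operator $\sqrt{\lambda_k}(L_K+\lambda I)^{-1/2}$ is a contraction for $\lambda\ge\lambda_k$. So Lemma \ref{lem:base} and \eqref{eq:grid} give an absolute constant $A_1$ with
\begin{equation}\label{eq:mom}
\|\Sigma_k\|\le\frac{A_1}n,\qquad \bE\|e_{k,j}\|_K^4\le\Big(\frac{A_1d_k}n\Big)^2,\qquad \Tr\,\Sigma_k^2\le\frac{A_1^2d_k}{n^2}.
\end{equation}

\begin{proposition}\label{prop:run}
If $\gamma_0$ is a small enough absolute constant, the level $\tilde k$ recorded in one run of Step 2 satisfies, for $1\le k\le\bar k$,
\[
\Pr(\tilde k\ge k)\le C(\bar d/d_k)^{1/4},\qquad \Pr(\tilde k<k)\le Au_k^{-1/2}.
\]
\end{proposition}

\begin{proof}
Consider first the vote at a level $l>k_0$, with $S$ as in Lemma \ref{lem:vote}. The variance of $\langle\Delta_{l,j},\Delta'_{l,j}\rangle_K$ is $2\lambda_l\langle h_l,\Sigma_lh_l\rangle_K+\Tr\,\Sigma_l^2$. By \eqref{eq:mom} and $p^2/(q_ld_l)\le2^{-l}$,
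\[
\bE S=u_l,\qquad \Var\,S=\Var\,v_j\le A\,\frac{pu_l+p^2}{q_ld_l}\le A2^{-l}(1+u_l),\qquad \bE v_j^2\le\bE S^2 .
\]
Lemma \ref{lem:vote} then gives
\begin{align}
\Pr(\text{yes})&\le\bE S^2+2(\bE S^2)^{1/2}\le A(u_l+2^{-l/2})&&\text{if }u_l\le1,\label{eq:yes}\\
\Pr(\text{no})&\le\Pr(|S|<u_l/2)+16/u_l^2\le A/u_l&&\text{if }u_l\ge1.\label{eq:no}
\end{align}

Now consider a level $l\le k_0$, so that $2^l<p$. Let $\bar\Delta_l$ and $\bar e_l$ be averages over the first $p$ machines. Given the data, the votes at this level are independent, with $S\sim N(0,\gamma_0^2\|\bar\Delta_l\|_K^2/t_l)$. Let $\pi_l$ be their conditional probability of a no. Since $\bE\|\bar e_l\|_K^2\le A_1t_l$, we have $\|\bar\Delta_l\|_K^2\ge u_lt_l/4$ except with probability $4A_1/u_l$. Lemma \ref{lem:vote} yields
\begin{equation}\label{eq:pi}
\bE\pi_l\le4A_1/u_l+8/(\gamma_0\sqrt{u_l}).
\end{equation}
For the opposite direction, let
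\[
E_l=\Big\{\sum_{j\le p}\|e_{l,j}\|_K^2\le\frac{2A_1pd_l}n,\quad \sum_{i\ne j\le p}\langle e_{l,i},e_{l,j}\rangle_K\le\frac{A_1pd_l}n\Big\}.
\]
The second sum has second moment $2p(p-1)\Tr\,\Sigma_l^2$. By \eqref{eq:mom} and Chebyshev's inequality, $\Pr(E_l^c)\le1/p+2/d_l\le3\cdot2^{-l}$. On $E_l$ we have $\|\bar e_l\|_K^2\le3A_1t_l$ and $p^{-1}\sum_j\|e_{l,j}\|_K\le\sqrt{2A_1d_l/n}$. If also $u_l\le1$, Lemma \ref{lem:vote} gives
\[
1-\pi_l\le\gamma_0^2(1+\sqrt{3A_1})^2+2\gamma_0(1+\sqrt{2A_1}).
\]
We fix $\gamma_0$ so that the right side is at most $\frac1{16}$.

For the second claim we may assume $u_k\ge1$. If $k>k_0$, it follows from \eqref{eq:no}. If $k\le k_0$, then $\tilde k<k$ requires the search to leave level $k$. Given the data, this has probability at most $2\pi_k$ by the gambler's ruin formula, and \eqref{eq:pi} applies.

For the first claim we may assume $d_k\ge C\bar d$ with $C$ so large that \eqref{eq:uk} gives $u_l\le1$ for all $l\ge k$. Suppose the search ends at a level $\ge k$. Then $k\le k_0$, and all $3k_0$ votes took place at levels $\ge k$. The no outcomes exceeded the yes outcomes by at most $k_0$, so there were at least $k_0$ yes outcomes. On $\bigcap_{k\le l\le k_0}E_l$ this has conditional probability at most $\binom{3k_0}{k_0}16^{-k_0}\le2^{-k_0}\le2^{-k}$. Together with \eqref{eq:yes} and \eqref{eq:uk},
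\[
\Pr(\tilde k\ge k)\le2^{-k}+\sum_{l\ge k}\big(3\cdot2^{-l}+A(u_l+2^{-l/2})\big)\le C(\bar d/d_k+2^{-k/2}).
\]
Since $2^{-k/2}=(d_0/d_k)^{1/4}$, the claim follows.
\end{proof}

\begin{proposition}\label{prop:median}
Let $\hat k$ be the median of the nine records and $\mathcal R=\bar d/(pn)+n^{-2r}$. Then $\bE d_{\hat k}\le C\bar d$ and $\bE\|\phi_{\lambda_{\hat k}}(L_K)f^*\|_\rho^2\le C\mathcal R$.
\end{proposition}

\begin{proof}
The runs are independent, and either of the events $\hat k\ge k$ and $\hat k<k$ requires the same event in five runs. Hence
\[
\Pr(\hat k\ge k)\le C(\bar d/d_k)^{5/4},\qquad \Pr(\hat k<k)\le A/u_k .
\]
As $d_k$ is geometric, the first bound gives $\bE d_{\hat k}\le C\bar d$.

Let $k_*$ be the first level with $d_k\ge\bar d$, or $\bar k$ if there is none. Then $t_{k_*}\le4\mathcal R$, and $\lambda_{k_*}^{2r}\le C\mathcal R$ by \eqref{eq:grid}. Since $\|\phi_\lambda(L_K)f^*\|_\rho\le C\lambda^r$, telescoping gives
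\begin{equation}\label{eq:tele}
\|\phi_{\lambda_{\hat k}}(L_K)f^*\|_\rho\le C\sqrt{\mathcal R}+\sum_{k=1}^{k_*}\mathbf 1\{\hat k<k\}\|h_k\|_\rho .
\end{equation}
Splitting the spectrum of $L_K$ at $s\lambda_{k-1}$, for any $s>0$, we obtain
\[
\|h_k\|_\rho^2\le s\lambda_{k-1}\|h_k\|_K^2+\sup_{\tau\ge s\lambda_{k-1}}\tau^{2r}e^{-2\tau/\lambda_{k-1}}\le Csu_kt_k+Ce^{-s}\lambda_{k-1}^{2r}.
\]
Let $l=k_*-k+1$, so that $\lambda_{k-1}\le4^{l/\beta_0}\lambda_{k_*}$, and take $s=l(1+2r_2/\beta_0)\log4$. Then
\[
\Pr(\hat k<k)\|h_k\|_\rho^2\le C(lt_k+4^{-l}\mathcal R)\le Cl4^{-l}\mathcal R .
\]
Minkowski's inequality in \eqref{eq:tele} completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:upper}]
If $n<40$ or $d_0<3$, then $n\le C$ and the error is at most $1$. If $d_0\ge1/\lmin$, Lemma \ref{lem:base} and $\cN(\lmin)\le d_0$ bound the error by $C(n^{-2r}+d_0/N)$. No bits are written in these cases.

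In the remaining case, condition on everything except the last portions. The local outputs are then independent, with fixed parameters $\hat\lambda_j\ge\lmin$. By Lemma \ref{lem:base} and convexity, the conditional error is at most
\[
\frac1m\sum_{j=1}^m\Big(\|\phi_{\hat\lambda_j}(L_K)f^*\|_\rho^2+A\,\frac{\cN(\hat\lambda_j)+1}N\Big).
\]
This is always at most $A$, so $\Omega^c$ contributes at most $C/N$. On $\Omega$ its expectation is at most $C\mathcal R$, by \eqref{eq:grid} and Proposition \ref{prop:median}. This is the stated error bound.

It remains to count bits. If $p^2\le d_0$, then every $q_k$ equals $1$ and nothing is written. Otherwise Step 1 uses four bits. In each run, the votes in (a) use at most $\sum_{2\le q_k\le p}3q_k\le12\min\{p,p^2/d_0\}$ bits. The search uses at most $9k_0p\le9p\log_2(1+p/d_0)$ bits. Finally, $1\le\min\{p,p^2/d_0\}\le p\log_2(1+p/d_0)$.
\end{proof}

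\section{Lower bounds in a Gaussian model}\label{sec:gauss}

In this section machine $j$ holds $X_j\sim N(\theta,I_d)$, where $d\ge2$, and the machines run a $B$-bit protocol. Write $T=(U,W)$. For a fixed seed, each event $\{W=w\}$ is a product set in $(X_1,\dots,X_m)$. Consequently, independent $X_j$ remain independent given $T$, and a machine that wrote nothing keeps its original distribution.

Let $\epsilon^2=\Gamma/m$ with $\Gamma\ge1$, and assume
\begin{equation}\label{eq:trunc}
2md\,e^{-1/(8\epsilon^2)}\le0.01 ,
\end{equation}
which implies $\epsilon\le\frac12$. Let $\omega$ be uniform on $\{\pm1\}^d$. We use three laws:
\begin{itemize}
\item $P_0$, under which $\theta=0$;
\item $P_\omega$, under which $\theta=\epsilon\omega$;
\item $Q$, under which all $md$ entries are independent with law $\frac12N(\epsilon,1)+\frac12N(-\epsilon,1)$.
\end{itemize}
A tilde denotes conditioning on all entries lying in $[-1/\epsilon,1/\epsilon]$. By \eqref{eq:trunc}, this changes $P_\omega$ and $Q$ by at most $0.01$ in total variation. Superscripts denote marginal laws. We will use the standard inequality
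\begin{equation}\label{eq:twopoint}
\KL(P\|P')\ge P(E)\log\frac1{P'(E)}-\log2\qquad\text{for every event }E .
\end{equation}

\begin{lemma}\label{lem:info}
The average over $\omega$ of $\KL(\tilde P_\omega^T\|\tilde Q^T)$ is at most $A\Gamma^2B/m$.
\end{lemma}

\begin{proof}
We may fix the seed. All expectations and mutual informations refer to $\tilde P_\omega$ with $\omega$ uniform. Let $\tilde Q_1$ be the law of one entry under $\tilde Q$, and let $\zeta(x)=\tanh(\epsilon x)$. Under $\tilde P_\omega$ the entries $X_{ji}$ are independent, with densities $1+\omega_i\zeta$ relative to $\tilde Q_1$.

\emph{Reduction to mutual informations.} The chain rule and the product structure give
\begin{align*}
\bE\,\KL(\tilde P_\omega^W\|\tilde Q^W)
&=\sum_j\Big(I(\omega;X_j)-\bE\,\KL\big(\tilde P_\omega^{X_j|W}\big\|\tilde Q^{X_j|W}\big)\Big)\\
&\le\sum_j\big(I(\omega;X_j)-I(\omega;X_j|W)\big)
=\sum_j\big(I(X_j;W)-I(X_j;W|\omega)\big)=:\Psi .
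\end{align*}
Put $J=\sum_jI(X_j;W|\omega)=I(X;W|\omega)\le B\log2$. It suffices to prove
\begin{equation}\label{eq:psi}
\Psi\le A\Gamma\epsilon^2J .
\end{equation}

\emph{One coordinate.} We prove \eqref{eq:psi} for $d=1$ and any channel of the form $\Pr(W=w\mid X,\omega)=\prod_jg_{j,w}(X_j)$. Given $\omega$, the law $\mu$ of $X_j$ is a unit variance Gaussian restricted to an interval. Such a law satisfies the Gaussian transportation inequality \cite{BoL}. In particular $(\int F\,d\mu'-\int F\,d\mu)^2\le2\ell^2\KL(\mu'\|\mu)$ for every law $\mu'$ and every $\ell$-Lipschitz $F$. Hence
\begin{equation}\label{eq:transport}
\bE\big(\bE[F(X_j)|\omega,W]-\bE[F(X_j)|\omega]\big)^2\le2\ell^2I(X_j;W|\omega),
\end{equation}
where $F$ may depend on $\omega$.

Write $\zeta_j=\zeta(X_j)$ and $b=\bE[\omega|W]$. The function $1/(1+\omega\zeta(x))=(1+e^{-2\omega\epsilon x})/2$ is at least $\frac12$, has mean $1$ given $\omega$, and is $e^2\epsilon$-Lipschitz on the interval. Let $s_j=\bE[1/(1+\omega\zeta_j)\mid\omega,W]$. The product form gives $\tilde Q(W)/\tilde P_\omega(W)=\prod_js_j$. We use Pinsker's inequality, the bound $-\log s\le1-s+(1-s)^2$ for $s\ge\frac12$, and \eqref{eq:transport} to get
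\begin{equation}\label{eq:b}
\tfrac12\bE b^2\le I(\omega;W)\le-\sum_j\bE\log s_j\le\sum_j\bE(1-s_j)^2\le2e^4\epsilon^2J .
\end{equation}
The Donsker--Varadhan formula with test function $\log(1+\omega\zeta_j)$ gives
\[
I(\omega;X_j|W)\ge\bE\log(1+\omega\zeta_j)-\log(1+\bE[b\zeta_j])\ge I(\omega;X_j)-\bE[b\zeta_j].
\]
Therefore $\Psi\le\sum_j\bE[b\zeta_j]$. Now $\bE[\zeta_j|\omega]=\omega z$, where $z=\int\zeta^2d\tilde Q_1\le2\epsilon^2$. Put $c_j=\bE[\zeta_j|\omega,W]-\omega z$. The $X_j$ are independent both given $\omega$ and given $(\omega,W)$. So for $j\ne j'$,
\[
\bE[c_jc_{j'}]=\bE[(\zeta_j-\omega z)(\zeta_{j'}-\omega z)]=0 .
\]
Also $\sum_j\bE c_j^2\le2\epsilon^2J$ by \eqref{eq:transport}. It follows that
\[
\Psi\le mz\,\bE b^2+\bE\Big[b\sum_jc_j\Big]\le2\Gamma\,\bE b^2+\big(2\epsilon^2J\,\bE b^2\big)^{1/2},
\]
and \eqref{eq:b} yields \eqref{eq:psi}.

\emph{General $d$.} Let $X^i=(X_{1i},\dots,X_{mi})$ and $V_i=(X^1,\dots,X^{i-1},\omega_{i+1},\dots,\omega_d)$. Since $V_i$ is independent of $X_{ji}$ and contains $X_{j1},\dots,X_{j,i-1}$, the chain rule gives
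\[
I(X_j;W)\le\sum_iI(X_{ji};W|V_i).
\]
Given $X^1,\dots,X^{i-1}$, the signs $\omega_1,\dots,\omega_{i-1}$ are independent of all the other variables. Hence
\[
J=\sum_iI(X^i;W|V_i,\omega_i)=\sum_i\sum_jI(X_{ji};W|V_i,\omega_i).
\]
The second equality holds because, given $V_i$, the later coordinates are independent across machines and independent of $(X^i,\omega_i)$. The channel from $X^i$ to $W$ therefore has the product form considered above. For the same reason the one coordinate bound applies given $V_i$. Summing it over $i$ proves \eqref{eq:psi}.
\end{proof}

Let $\cS$ be the set of machines that write at least one bit, and let $X_\cS=(X_j)_{j\in\cS}$.

\begin{lemma}\label{lem:speak}
With $B'=\min\{B,m\}$,
\[
\bE_0\Big(\frac{dQ^T}{dP_0^T}\Big)^2\le e^{B'd\epsilon^4/2},\qquad \KL\big(P_\omega^{T,X_\cS}\big\|P_0^{T,X_\cS}\big)\le B'd\epsilon^2/2 .
\]
\end{lemma}

\begin{proof}
Under each of these laws the $X_j$ are independent and identically distributed. So $(T,X_\cS)$ can be generated from $U$ and $B'$ independent vectors, by handing the next unused vector to a machine when it first writes. The generating map is the same for every law. For one vector, the two quantities equal $\cosh^d(\epsilon^2)\le e^{d\epsilon^4/2}$ and $d\epsilon^2/2$. The data processing inequality finishes the proof.
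\end{proof}

The next result is where averaging enters. We absorb the factor $1/m$ into the local outputs.

\begin{proposition}\label{prop:gauss}
Let $R=\epsilon\sqrt d$, and suppose that $\hat\theta=\sum_jF_j(X_j,T)$ satisfies
\[
\bE_\omega\|\hat\theta-\epsilon\omega\|^2\le10^{-4}R^2\quad\text{for all }\omega,\qquad \bE_0\|\hat\theta\|^2\le\delta R^2\quad\text{with }0<\delta\le1 .
\]
There is an absolute constant $a\in(0,1)$ such that the following hold.
\begin{enumerate}
\item[(i)] If $\Gamma\delta\le a$, then $(B+1)\Gamma^2(1/m+d/m^2)\ge a$.
\item[(ii)] If $d\le m$, then $\log(1/\delta)\le A\Gamma^2(1+B/m)$.
\end{enumerate}
\end{proposition}

\begin{proof}
For vectors, $\Var$ denotes the trace of the covariance. Under $P_0$ the $F_j$ are independent given $T$. Each therefore has a finite conditional variance, and
\begin{equation}\label{eq:null}
\bE_0\big\|\bE_0[\hat\theta|T]\big\|^2+\sum_j\bE_0\Var_0(F_j|T)\le\delta R^2 .
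\end{equation}

(i) Suppose the conclusion fails. We show that the mean output of the silent machines hardly depends on $\omega$, and that the remaining machines hold too little data to estimate $\omega$.

Let $P$ be the joint law with $\omega$ uniform and data from $P_\omega$. Let $P'$ be the law with $\omega$ uniform and independent data from $P_0$. Compare the two through $\tilde P_\omega$, $\tilde Q$ and $Q$. By Lemmas \ref{lem:info} and \ref{lem:speak} and Pinsker's inequality, the laws of $(\omega,T)$ under $P$ and $P'$ differ in total variation by at most $0.02+A\sqrt a$. This is at most $0.03$ for small $a$.

The density of $N(\epsilon\omega,I_d)$ relative to $N(0,I_d)$ is
\[
\prod_{i\le d}e^{-\epsilon^2/2}\big(\cosh(\epsilon x_i)+\omega_i\sinh(\epsilon x_i)\big)=\sum_{I\subset\{1,\dots,d\}}\ell_I(x)\prod_{i\in I}\omega_i .
\]
The functions $\ell_I$ are orthogonal under $N(0,I_d)$. For $I\ne\emptyset$ they have mean zero and squared norm $\tanh^{|I|}(\epsilon^2)\cosh^d(\epsilon^2)\le2\epsilon^2$, because $d\epsilon^4\le1$. By Bessel's inequality, for every $F$ that is square integrable under $N(0,I_d)$, the variance over $\omega$ of $\int F\,dN(\epsilon\omega,I_d)$ is at most $2\epsilon^2\Var_0F$.

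Define
\[
b_T(\omega)=\sum_{j\notin\cS}\int F_j(x,T)\,dN(\epsilon\omega,I_d)(x),
\]
and let $\bar b_T$ be its average over $\omega$. By the Cauchy--Schwarz inequality and \eqref{eq:null}, the mean of $\|b_T(\omega)-\bar b_T\|^2$ under $P'$ is at most $2m\epsilon^2\delta R^2\le2aR^2$. For small $a$, the event $\|b_T(\omega)-\bar b_T\|>R/8$ thus has probability at most $0.01$ under $P'$, and at most $0.04$ under $P$.

Under $P$ we have $\bE[\hat\theta\mid\omega,T,X_\cS]=\sum_{j\in\cS}F_j+b_T(\omega)$. By the inequalities of Jensen and Markov, this vector is within $R/8$ of $\epsilon\omega$ with probability at least $0.99$. Hence $\check\theta=\sum_{j\in\cS}F_j+\bar b_T$, which is a function of $(T,X_\cS)$, satisfies
\[
P(\|\check\theta-\epsilon\omega\|\le R/4)\ge0.95 .
\]
This event implies $\langle\omega,\check\theta/\|\check\theta\|\rangle\ge\sqrt{15d}/4$. By Hoeffding's inequality its probability under $P'$ is at most $e^{-15d/32}$. Now \eqref{eq:twopoint}, Lemma \ref{lem:speak} and $d\ge2$ give
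\[
0.09\,d\le0.95\cdot\tfrac{15}{32}d-\log2\le Bd\epsilon^2/2\le ad/2 ,
\]
which is impossible for small $a$.

(ii) We turn the estimator into a test at the cost of $3m$ further bits. Machine $j$ can compute
\[
\tilde F_j=F_j-\bE_0[F_j|T]+\tfrac1m\bE_0[\hat\theta|T].
\]
These vectors sum to $\hat\theta$, and $\sum_j\bE_0\|\tilde F_j\|^2\le\delta R^2$ by \eqref{eq:null}. Add $g\sim N(0,I_d)$ to the seed, and let all machines vote with $v_j=100\sqrt m\langle g,\tilde F_j\rangle/R$. Then $S=100\langle g,\hat\theta\rangle/R$, and Lemma \ref{lem:vote} gives $P_0(\text{yes})\le10^4\delta+200\sqrt\delta$. Since $md\epsilon^4\le\Gamma^2$, Lemma \ref{lem:speak} and the Cauchy--Schwarz inequality give
\[
\tilde Q(\text{yes})\le2Q(\text{yes})\le A\delta^{1/4}e^{\Gamma^2/4}.
\]
Under $P_\omega$ we have $\|\hat\theta\|\ge R/2$ except with probability $4\cdot10^{-4}$. In that case a no has conditional probability at most $4/50$. So $\tilde P_\omega(\text{yes})\ge\frac12$. Applying \eqref{eq:twopoint} and Lemma \ref{lem:info} to the extended protocol, we obtain
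\[
\tfrac18\log(1/\delta)-\tfrac18\Gamma^2-A\le A\Gamma^2(B+3m)/m .\qedhere
\]
\end{proof}

\section{Lower bound for distributed regression}\label{sec:lower}

\begin{proof}[\bf Proof of Theorem \ref{thm:lower}]
We use only $\rho_\cX=\rho_0$, $\beta=\beta_0$ and standard Gaussian noise. Put
\[
\Lambda=\max\{1,\Lambda(\bar f)\},\qquad \Lambda_1=2\cdot10^4\Lambda/c_0,\qquad \Gamma=2c_0\Lambda_1^2\ge\Lambda_1 .
\]
Write $d(r)=N^{\beta_0/(2r+\beta_0)}$. The minimax rate is then $d(r)/N=d(r)^{-2r/\beta_0}$, and $d(r_2)=d_*$. Let $r_0=(r_1+r_2)/2$, and define $\alpha>0$ by $d(r_0)=d_*N^{2\alpha}$.

If $m^2\le d_*$, the left side of the theorem is at most $1$. If $\Gamma>\min\{N^{\alpha/2},d_*^{1/4}\}$, the left side is at most $N^2$ and hence at most a fixed power of $\Gamma$. Both cases are trivial, so we exclude them. Then $1/\epsilon^2=m/\Gamma\ge d_*^{1/4}$, and \eqref{eq:trunc} holds for all $d\le N$ once $N$ is large.

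\emph{Embedding the Gaussian model.} Let $d$ be any integer in $[d_*,d_*N^\alpha]$, and choose $r\in[r_0,r_2]$ with $d(r)=\Lambda_1d$. Let $\psi_i$ be orthonormal eigenfunctions of $L$, and set $f_\theta=(2n)^{-1/2}\sum_{i\le d}\theta_i\psi_i$. For $\theta=\epsilon\omega$ we have $\|f_\theta\|_\rho^2=\Gamma d/(2N)=c_0\Lambda_1d(r)/N$. By \eqref{eq:eig},
\[
\|L^{-r}f_\theta\|_\rho^2\le\tau_d^{-2r}\|f_\theta\|_\rho^2\le c_0^{1-2r}\Lambda_1^{1-2r/\beta_0}\le(c_0\Lambda_1)^{1-2r}\le1 .
\]
So these targets give distributions in $\mathcal P(r,\beta_0)$, while the target $0$ gives one in $\mathcal P(r_2,\beta_0)$.

Let $\Phi_j$ be the $n\times d$ matrix of the values $(2n)^{-1/2}\psi_i(x)$ at the inputs of $D_j$. Almost surely $\sum_{i\le d}\psi_i(x)^2\le K(x,x)/\tau_d\le1/\tau_d$. The matrix Chernoff bound \cite[Theorem 1.1]{Tropp} therefore gives $\Pr(\|\Phi_j\|>1)\le d(e/4)^{n\tau_d}$. By \eqref{eq:eig} and \eqref{eq:range},
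\[
n\tau_d\ge c_0N^{\frac1{2r_1+\beta_0}-\frac1{2r_0+\beta_0}},
\]
which is a positive power of $N$. For large $N$, the event $E=\{\max_j\|\Phi_j\|\le1\}$ has probability at least $\frac12$.

In the Gaussian model, add to the seed a set of inputs drawn conditionally on $E$, and independent vectors $Z_j\sim N(0,I_n)$. Machine $j$ forms the responses
\[
\Phi_jX_j+(I-\Phi_j\Phi_j^\top)^{1/2}Z_j\sim N(\Phi_j\theta,I_n).
\]
The resulting blocks have the law of a regression sample with target $f_\theta$, conditioned on $E$. Run the given scheme on them and put $\hat\theta_i=\sqrt{2n}\langle\bar f,\psi_i\rangle_\rho$. This estimator has the additive form required in Proposition \ref{prop:gauss}, and $\|\hat\theta-\theta\|^2\le2n\|\bar f-f_\theta\|_\rho^2$. Conditioning on $E$ at most doubles the error, so
\[
\bE_\omega\|\hat\theta-\epsilon\omega\|^2\le\frac{4\Lambda d(r)}m=10^{-4}d\epsilon^2,\qquad \bE_0\|\hat\theta\|^2\le\frac{4\Lambda d_*}m\le\frac{d_*}d\,d\epsilon^2 .
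\]
Thus Proposition \ref{prop:gauss} applies with $\delta=d_*/d$, for every integer $d\in[d_*,d_*N^\alpha]$.

\emph{Choosing the dimension.} First take $d=\lceil\Gamma d_*/a\rceil$, which is admissible for large $N$. Part (i) gives
\begin{equation}\label{eq:first}
\min\{m,m^2/d_*\}\le A\Gamma^3(B+1).
\end{equation}
If $m\le4d_*$, then $m\log(1+m/d_*)\le4\min\{m,m^2/d_*\}$, and the theorem follows since $\Gamma\le C\Lambda^2$. If $m>4d_*$, take $d=\min\{m,\lfloor d_*N^\alpha\rfloor\}$. Then $\log(1+m/d_*)\le C\log(d/d_*)$. Part (ii) and \eqref{eq:first} give
\[
m\log(1+m/d_*)\le C\Gamma^2(m+B)\le C\Gamma^5(B+1)\le C\Lambda^{10}(B+1).\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
Necessity is Theorem \ref{thm:lower}. Conversely, suppose $m\log(1+m/d_*)\le c(B+1)$ for a constant $c\ge1$. Let $A_2\ge1$ be the constant in the bit count of Theorem \ref{thm:upper}.

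If $B=0$, then $m^2=O(d_*)$, and we take $p=m$ and $d_0=\max\{d_*,m^2\}$. If $B\ge1$, we take $d_0=d_*$ and $p=\max\{1,\lfloor m/(2cA_2)\rfloor\}$. In both cases the scheme writes at most $B$ bits, $pn$ is of order $N$, and $d_0$ is of order $d_*$.

For $r\in[r_1,r_2]$ and $\beta\in[\beta_0,1]$, we have $d_*/N\le N^{-2r/(2r+\beta)}$. By \eqref{eq:range}, also $n^{-2r}\le N^{-2r/(2r+\beta)}$. Theorem \ref{thm:upper} therefore gives $\Lambda(\bar f)=O(1)$.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:main}]
The function $\chi(x)=x\log(1+x/d_*)$ is increasing and satisfies $c\chi(x)\le\chi(cx)\le c^2\chi(x)$ for $c\ge1$. It is of order $B+1$ at $x=\sqrt{(B+1)d_*}$ when $B\le d_*$, and at $x=B/\log(2B/d_*)$ when $B\ge d_*$. So $\chi(m)=O(B+1)$ holds exactly when $m=O(x)$ for these values of $x$.
\end{proof}

\end{document}
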